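# Control of Markov and semi-Markov processes against many targets: the attainable decay rates of semi-variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The semi-variance of accumulated revenue below a target can decay exponentially in time, at a rate that depends on the target. We determine which combinations of rates, over all targets, one policy can guarantee. We consider finite models with bounded rewards, transition times between two positive constants, and irreducible stationary policies. A policy may use the whole past but is not told the horizon. The rates of every policy satisfy a tangent inequality whose bound is the optimal gain under exponential utility. Conversely, every lower semicontinuous, non-increasing rate function that satisfies the inequality is guaranteed by an explicit dynamic programming scheme. When transitions have finitely many outcomes, feasible strict requirements can be met by a stationary policy for one target and with finite memory for two, while three targets can require infinite memory. We also obtain strong duality for exponential-utility constraints, and the optimal long-run value of every mixture of risk-averse exponential certainty equivalents.

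**Keywords:** target-sensitive, semi-Markov control, semi-variance, large deviations, risk-sensitive control, approachability.

## 1. INTRODUCTION

Risk in the Markov decision process (MDP) has been measured by variance [7], exponential utility [15, 9], the probability of missing a target [8], and semi-variance about the mean [16, 2]. Gosavi [10] argued for target semi-variance, which charges only for shortfalls below a revenue rate $\tau$ set by the manager. He showed that dynamic programming (DP) handles this measure in both the MDP and the semi-MDP (SMDP).

That formulation has two limitations: (i) it measures the shortfall one transition at a time, and (ii) it allows only one target. A manager is usually judged on the revenue $R(T)$ accumulated by time $T$, whose semi-variance is

$$\mathsf{SemiVar}(\tau,T)=\mathsf E\big[\{\tau T-R(T)\}_+^2\big].$$

The manager also faces several targets, such as a budget, a break-even level and a solvency level. Comparing semi-variances across targets is also what links the measure to stochastic dominance [22].

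Under an irreducible stationary policy, $\mathsf{SemiVar}(\tau,T)$ decays at least exponentially when $\tau$ is below the average reward. We call the decay rate, as a function of $\tau$, the *profile* of the policy. We ask which profiles can be guaranteed, and whether DP can produce the policies.

Existing results do not answer this. For one target, the optimal rate is dual to an exponential-utility problem, as was shown for portfolio models in [27, 12, 20]. For one rare event and a fixed horizon, the problem becomes a differential game [6]. Among functionals of total reward, ordinary DP optimizes essentially only the mean and exponential utilities [18]. Other functionals are treated by adding the accumulated reward to the state [21], or approximately by choosing among exponential-utility policies [17]. The dominance constraints of [11] involve all targets, but they concern the distribution of the one-step reward. We know of no earlier description of the rates that can be met simultaneously, even for two targets.

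Our contributions hold under Assumptions A1 and A2 below. Let $G(\theta)$ be the optimal exponential-utility gain for the risk coefficient $\theta$. The main result, Theorem 2, concerns policies that are not told the horizon. It says that their profiles obey one restriction and no other:

> *A line of slope $-\theta$ that touches the profile locally from below has intercept at most $G(\theta)$.*

No convexity is assumed. The policy that attains a given profile resets $\theta$ from time to time, using the revenue earned so far, and follows the DP solution for that $\theta$.

Three groups of results follow. Theorem 3 characterizes the exponential-utility requirements that can be met together, and gives a risk-sensitive counterpart of Lagrangian duality for constrained MDPs [1]. Theorems 4 and 5 treat finitely many targets and the memory they need. Theorem 6 solves the long-run problem for mixtures of risk-averse exponential certainty equivalents.

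The proofs adapt several known ideas. The tangent inequality is a large-deviations analog of Blackwell's condition for approachability [3]. That condition was shown to be necessary in [14, 26] and was carried over to Markovian systems in [25]. The link between exponential utility and games is developed in [9]. Sampled feedback built from a quadratic inf-convolution appears in [5], and the convex case parallels Hopf's formula [13].

Section 2 gives the definitions. Section 3 contains the DP algorithm and the main theorem, and Section 4 derives the consequences. Examples are in Section 5 and conclusions in Section 6.

## 2. SEMI-VARIANCE PROFILES

Let $\mathscr S$ be a finite set of states and $\mathscr A(i)$ the finite set of actions in state $i$. Action $a$ in state $i$ produces an *outcome* $(j,t,r)$, consisting of the next state, the transition time and the reward. Its law depends only on $(i,a)$, and $\mathsf E_{i,a}$ denotes the corresponding expectation. The MDP is the case $t\equiv1$.

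We allow $r\in\Re^d$, to cover several revenue streams; the main case is $d=1$. Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones.

**Assumption A1:** There are positive constants with $t_{\min}\le t\le t_{\max}$ and $|r|\le Mt$.

**Assumption A2:** Under every deterministic stationary policy $\mu$, the chain of successive states is irreducible.

Assumption A2 is slightly weaker than the regularity assumed in [10].

A *policy* $\pi$ may randomize and use the whole past, but it does not depend on $T$. It is *Markov* if its randomized choice depends only on the current state and the number of transitions made. The initial state is fixed and arbitrary. Let $R(T)$ be the total reward of the transitions completed by time $T$. For $s\le s'$,

$$|R(s)|\le Ms,\qquad |R(s')-R(s)|\le M(s'-s+t_{\max}).\tag{1}$$

**Definition 1.** The *profile* of $\pi$ is

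$$I_\pi(\tau)=\lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\ -\frac1T\log \mathsf P_\pi\big(R(T)\le(\tau+\delta\mathbf 1)T\big).$$

The profile takes values in $[0,\infty]$, is non-increasing, and vanishes at $M\mathbf 1$. The limit in $\delta$ makes it lower semicontinuous. For $d=1$, that limit changes at most countably many values.

For $d=1$ the profile is also the decay rate of the semi-variance. Indeed,

$$\tfrac14\delta^2T^2\,\mathsf P_\pi\big(R(T)\le(\tau+\tfrac\delta2)T\big)\le \mathsf{SemiVar}(\tau+\delta,T)\le(|\tau+\delta|+M)^2T^2\,\mathsf P_\pi\big(R(T)\le(\tau+\delta)T\big),$$

so the probability in Definition 1 may be replaced by $\mathsf{SemiVar}(\tau+\delta,T)$.

**Definition 2.** For $\theta\ge0$ in $\Re^d$, the *exponential-utility gain* of $\pi$ is

$$G_\pi(\theta)=\liminf_{T\to\infty}-\frac1T\log\mathsf E_\pi e^{-\theta\cdot R(T)}.$$

This function is $M$-Lipschitz, vanishes at $0$, and is concave by Hölder's inequality.

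The next result is classical; see [15] for the MDP and [4] for the SMDP. The Appendix has a short proof, because we need the bound on the span $sp(h)=\max_i h(i)-\min_i h(i)$. Throughout, $C$ denotes constants that depend only on the model and, in Section 3, on the input to the algorithm.

**Theorem 1:** (Bellman equation) Assume A1 and A2. For every $\theta\ge0$ there are a scalar $G(\theta)$ and a vector $h_\theta$ such that

$$e^{-h_\theta(i)}=\min_{a\in\mathscr A(i)}\mathsf E_{i,a}\exp\big(-\theta\cdot r+G(\theta)t-h_\theta(j)\big)\quad\text{for all } i\in\mathscr S.\tag{2}$$

Moreover $|G(\theta)|\le M|\theta|$ and $sp(h_\theta)\le C(1+|\theta|)$.

Let $\mu_\theta$ be a deterministic stationary policy attaining the minimum in (2). Lemma 1 of the Appendix and (1) give, for every $\pi$ and $T$,

$$-\log\mathsf E_\pi e^{-\theta\cdot R(T)}\le TG(\theta)+C(1+|\theta|).\tag{3}$$

They also give $G_{\mu_\theta}(\theta)=G(\theta)$. Hence $G=\max_\pi G_\pi$, whatever the initial state.

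It follows that $G$ is $M$-Lipschitz and that $G(s\theta)\ge sG(\theta)$ for $0\le s\le1$. However, $G$ need not be concave, since the optimal policy changes with $\theta$. Thus the set

$$\mathscr G=\{(\theta,b):\theta\ge0,\ b\le G(\theta)\}$$

is closed and star-shaped about the origin, but in general not convex.

**Definition 3.** Let $J:\Re^d\to[0,\infty]$ be non-increasing, lower semicontinuous and finite somewhere. The vector $-\theta$ is a *subgradient* of $J$ at $\tau$ if $J(\tau)<\infty$ and

$$J(z)\ge J(\tau)-\theta\cdot(z-\tau)-o(|z-\tau|)\quad\text{as } z\to\tau.$$

Monotonicity forces $\theta\ge0$. We call $J$ *admissible* if every such pair $(\tau,\theta)$ satisfies the *tangent inequality*

$$J(\tau)+\theta\cdot\tau\le G(\theta).\tag{4}$$

## 3. DP ALGORITHM

The algorithm takes an admissible $J$ as input. It uses the smoothed function

$$J_\kappa(y)=\min_{z\in\Re^d}\Big\{J(z)+\frac{|z-y|^2}{2\kappa}\Big\},\qquad\kappa>0.\tag{5}$$

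Let $\sigma_k$ be the first decision epoch at or after time $k^2$. Ties are broken lexicographically.

**Steps in the algorithm:**

**Step 1:** Follow any deterministic stationary policy until $\sigma_1$. Set $k=1$.

**Step 2:** Compute the revenue rate so far, $y_k=R(\sigma_k)/\sigma_k$, and set $\kappa_k=k^{3/2}/\sigma_k$.

**Step 3:** Let $z_k$ attain the minimum in (5) for $y=y_k$ and $\kappa=\kappa_k$. Set $\theta_k=(z_k-y_k)/\kappa_k$.

**Step 4:** Solve (2) for $\theta=\theta_k$, and follow $\mu_{\theta_k}$ until $\sigma_{k+1}$. Increase $k$ by 1 and return to Step 2.

For smooth $J$, the coefficient $\theta_k$ is close to $-\nabla J(y_k)$. The risk aversion is therefore the steepness of the desired profile at the current revenue rate. The proofs below use Lemmas 1–3 of the Appendix.

**Theorem 2:** Assume A1 and A2.

(a) The profile $I_\pi$ of every policy $\pi$ is admissible.

(b) If $J$ is admissible, the policy defined by the algorithm has $I_\pi\ge J$ from every initial state.

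Hence a function $f$ satisfies $f\le I_\pi$ for some policy if and only if $f$ lies below an admissible function.

**Proof:** (a). Write $I=I_\pi$, and let $-\theta$ be a subgradient of $I$ at $\tau$. We show that a shortfall at time $T$ can be continued to time $(1+\varepsilon)T$ at a cost in probability that is controlled by $G(\theta)$, whatever the policy does.

Fix $\varepsilon,\delta>0$, and let $A_T=\{R(T)\le(\tau+\delta\mathbf 1)T\}$. By Definition 1, there are arbitrarily large $T$ with

$$\mathsf P(A_T)\ge e^{-T(I(\tau)+\delta)}.$$

Put $D=R((1+\varepsilon)T)-R(T)$. The event $A_T$ is known at the first decision epoch at or after $T$. So Lemma 1 and (1) give

$$\mathsf E\big[e^{-\theta\cdot D};A_T\big]\ge c\,\mathsf P(A_T)\,e^{-\varepsilon TG(\theta)},$$

where $c>0$ does not depend on $T$.

For large $T$, the vector $D/(\varepsilon T)$ lies in the ball of radius $2M$. Cover this ball by finitely many balls of radius $\delta$ centered in it. One of them carries a fixed fraction of the expectation above for arbitrarily large $T$ among those chosen. If $y^\delta$ is its center, then for these $T$,

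$$\mathsf P\big(A_T,\ |D-\varepsilon Ty^\delta|\le\varepsilon T\delta\big)\ge c'\exp\Big(-T\big[I(\tau)+\delta+\varepsilon\big(G(\theta)-\theta\cdot y^\delta+\delta|\theta|\big)\big]\Big),$$

where $c'>0$ does not depend on $T$. On this event,

$$\frac{R((1+\varepsilon)T)}{(1+\varepsilon)T}\le\frac{\tau+\varepsilon y^\delta}{1+\varepsilon}+\delta\mathbf 1.$$

Let $\delta\to0$ along a sequence on which $y^\delta$ converges to some $y$, and put $\tau'=(\tau+\varepsilon y)/(1+\varepsilon)$. For any $\eta>0$, the right side above is eventually at most $\tau'+\eta\mathbf 1$. Definition 1 therefore gives

$$(1+\varepsilon)I(\tau')\le I(\tau)+\varepsilon\big(G(\theta)-\theta\cdot y\big).\tag{6}$$

The vector $y$ depends on $\varepsilon$, but $|y|\le2M$. Since $\tau'-\tau=\varepsilon(y-\tau)/(1+\varepsilon)$, the subgradient property gives

$$(1+\varepsilon)I(\tau')\ge(1+\varepsilon)I(\tau)-\varepsilon\,\theta\cdot(y-\tau)-o(\varepsilon).\tag{7}$$

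When (6) and (7) are combined, the terms in $y$ cancel. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields $I(\tau)+\theta\cdot\tau\le G(\theta)$.

(b). Define

$$U_k=\sigma_kJ_{\kappa_k}(y_k)=\min_z\Big\{\sigma_kJ(z)+\frac{|\sigma_kz-R(\sigma_k)|^2}{2k^{3/2}}\Big\}.\tag{8}$$

We show that $\mathsf Ee^{U_k}$ grows subexponentially in time.

Fix $z^\circ$ with $J(z^\circ)<\infty$. We have $k^2\le\sigma_k\le k^2+t_{\max}$, so $\kappa_k\le k^{-1/2}$, and also $|y_k|\le M$. Comparing $z_k$ with $z^\circ$ in (5) gives

$$|z_k-y_k|^2\le2\kappa_kJ(z^\circ)+|z^\circ-y_k|^2\le C.$$

Thus $|z_k|\le C$ and $|\theta_k|\le C\sqrt k$.

Write $\Delta\sigma=\sigma_{k+1}-\sigma_k$ and $\Delta R=R(\sigma_{k+1})-R(\sigma_k)$. Both are bounded in size by $Ck$. To bound $U_{k+1}$, use the point $z_k$ in (8) and replace $(k+1)^{3/2}$ by $k^{3/2}$. Since $\sigma_kz_k-R(\sigma_k)=k^{3/2}\theta_k$, expanding the square gives

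$$U_{k+1}\le U_k+\Delta\sigma\,\big[J(z_k)+\theta_k\cdot z_k\big]-\theta_k\cdot\Delta R+\frac{|\Delta\sigma\,z_k-\Delta R|^2}{2k^{3/2}}.$$

By Lemma 3, $\theta_k\ge0$ and the bracket is at most $G(\theta_k)$. Hence

$$U_{k+1}\le U_k-\theta_k\cdot\Delta R+G(\theta_k)\Delta\sigma+C\sqrt k.$$

The policy follows $\mu_{\theta_k}$ between $\sigma_k$ and $\sigma_{k+1}$. Lemma 1 then gives $\mathsf Ee^{U_{k+1}}\le e^{C\sqrt k}\,\mathsf Ee^{U_k}$. Since $U_1\le C$, we obtain

$$\mathsf Ee^{U_k}\le\exp\big(Ck^{3/2}\big).\tag{9}$$

Now fix $\tau$ and $\delta>0$, and let $k^2\le T<(k+1)^2$. By (1), $|y_k-R(T)/T|\le C/k$. So for large $T$, the event $R(T)\le(\tau+\delta\mathbf 1)T$ implies $y_k\le\tau+2\delta\mathbf 1$. By Lemma 3, it then implies

$$U_k\ge k^2\min\big\{J(\tau+3\delta\mathbf 1),\ \delta^2\sqrt k/2\big\}.$$

Markov's inequality and (9) give

$$\liminf_{T\to\infty}-\frac1T\log\mathsf P\big(R(T)\le(\tau+\delta\mathbf 1)T\big)\ge J(\tau+3\delta\mathbf 1).$$

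Letting $\delta\downarrow0$ and using lower semicontinuity, we get $I_\pi(\tau)\ge J(\tau)$. □

## 4. SEVERAL CRITERIA AND SEVERAL TARGETS

**Exponential-utility requirements:** We first show that Hölder's inequality is the only obstacle to meeting several such requirements together.

**Theorem 3:** Assume A1 and A2, and let $\mathscr K$ be any set of pairs $(\theta,b)$ with $\theta\ge0$. Some policy has $G_\pi(\theta)\ge b$ for all $(\theta,b)\in\mathscr K$ if and only if the convex hull of $\mathscr K$ lies in $\mathscr G$. In that case one policy works from every initial state.

**Proof:** Necessity holds because $G_\pi$ is concave and $G_\pi\le G$.

For sufficiency, note that the convex hull of $\mathscr K\cup\{(0,0)\}$ lies in $\mathscr G$, since $\mathscr G$ is star-shaped. Add all points vertically below this hull and take the closure. The result still lies in $\mathscr G$. It is the hypograph of a closed concave function $F$ with $F(0)=0$. Define

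$$J(\tau)=\sup_{\theta\ge0}\,[F(\theta)-\theta\cdot\tau].$$

This function is non-negative, non-increasing, convex and lower semicontinuous, and $J(M\mathbf 1)=0$.

If $-\theta$ is a subgradient at $\tau$, then by convexity $\tau$ minimizes $J(z)+\theta\cdot z$. A closed concave function equals its biconjugate [23, Theorem 12.2], so this minimum is $F(\theta)\le G(\theta)$. Thus $J$ is admissible. Theorem 2(b) and Lemma 2 complete the proof. □

For example, take streams $r_0,\dots,r_m$, each scaled by its own risk coefficient, and let $u_0,\dots,u_m$ be the unit vectors. Consider maximizing $G_\pi(u_0)$ subject to $G_\pi(u_l)\ge b_l$ for $l=1,\dots,m$. By Theorem 3, a value $b_0$ can be guaranteed if and only if $\sum_{l=0}^m w_lb_l\le G(w)$ for every probability vector $w$. If the constraints are feasible, the maximum is therefore attained and equals

$$\inf_{\lambda\in\Re^m_+}\Big\{\Big(1+\sum_l\lambda_l\Big)\,G\Big(\frac{(1,\lambda)}{1+\sum_l\lambda_l}\Big)-\sum_l\lambda_lb_l\Big\}.$$

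The multipliers combine the streams inside the exponential. Each evaluation of the dual function is one unconstrained problem (2).

**Finitely many targets:** From now on $d=1$. Given $\tau_1<\dots<\tau_n$ and $c_1,\dots,c_n\in[0,\infty)$, consider the requirements

$$I_\pi(\tau_k)>c_k,\qquad k=1,\dots,n.\tag{10}$$

We identify the line $\tau\mapsto b-\theta\tau$ with the point $(\theta,b)$. This point *covers* the $k$th requirement if $b-\theta\tau_k>c_k$.

A *polygon* is a continuous, non-negative, non-increasing, piecewise linear function with finitely many corners. By Definition 3, it is admissible exactly when:

- each of its lines belongs to $\mathscr G$;
- at each convex corner, the segment joining the two adjacent lines lies in $\mathscr G$.

**Theorem 4:** Assume A1 and A2.

(a) Some policy meets (10) if and only if some admissible polygon with at most $2n$ corners exceeds $c_k$ at each $\tau_k$.

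(b) For one target, a deterministic stationary policy is optimal, and

$$\max_\pi I_\pi(\tau)=\sup_{\theta\ge0}\,[G(\theta)-\theta\tau].\tag{11}$$

One policy attains (11) at every $\tau$ if and only if $G$ is concave.

(c) For $n=2$, some policy meets (10) if and only if $\mathscr G$ contains a segment, possibly a single point, whose endpoints cover the first and the second requirement respectively.

**Proof:** (a). Sufficiency is Theorem 2(b).

For necessity, let $J=I_\pi$, which is admissible by Theorem 2(a). By Lemma 3, we can choose $\kappa$ so small that $w=J_\kappa$ exceeds $c_k$ at each $\tau_k$. The function $w$ is finite, non-increasing and locally Lipschitz.

For each $\tau$, choose a minimizer $z$ in (5) and put $\theta(\tau)=(z-\tau)/\kappa$. Let $\ell_\tau$ be the line through $(\tau,w(\tau))$ with slope $-\theta(\tau)$. By Lemma 3, $\ell_\tau\in\mathscr G$. Using the same $z$ at another point $x$ gives

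$$w(x)\le\ell_\tau(x)+(x-\tau)^2/(2\kappa).\tag{12}$$

Consequently, a line that touches $w$ from below in a two-sided neighborhood of $\tau$ must be $\ell_\tau$.

Consider an interval $[\tau_k,\tau_{k+1}]$. Let $\theta'$ be the smallest number such that the line of slope $-\theta'$ through $(\tau_k,w(\tau_k))$ stays below $w$ on the interval. Let $\theta''$ be the largest such number for lines through $(\tau_{k+1},w(\tau_{k+1}))$. The slope of the chord lies between $-\theta'$ and $-\theta''$. Monotonicity and (12) give

$$0\le\theta''\le\theta',\qquad\theta'\ge\theta(\tau_k),\qquad\theta''\le\theta(\tau_{k+1}).\tag{13}$$

*Case 1: $\theta''<\theta'$.* Let $F(\theta)$ be the minimum of $w(x)+\theta x$ over the interval. For $\theta''<\theta<\theta'$ this minimum is attained at an interior point, so $F(\theta)\le G(\theta)$. The function $F$ is concave and continuous, and $F(\theta')$ and $F(\theta'')$ are the intercepts of the two lines. Hence the segment joining these lines lies in $\mathscr G$. On this interval, replace $w$ by the maximum of the two lines.

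*Case 2: $\theta''=\theta'$.* Both lines are the chord. By (13), $\ell_{\tau_k}$ and $\ell_{\tau_{k+1}}$ both lie on or above the chord on the interval. Replace $w$ there by their minimum.

Finally, use $\ell_{\tau_1}$ to the left of $\tau_1$, and the positive part of $\ell_{\tau_n}$ to the right of $\tau_n$.

The resulting polygon agrees with $w$ at the targets and has at most $2n$ corners. At each $\tau_k$, the incoming slope is at least $-\theta(\tau_k)$ and the outgoing slope is at most $-\theta(\tau_k)$. So there is no convex corner at a target. The corner where the polygon reaches zero satisfies (4) because $\mathscr G$ is star-shaped. Hence the polygon is admissible.

(b). Since $\ell_\tau\in\mathscr G$, the value $J_\kappa(\tau)$ is at most the right side of (11). Letting $\kappa\downarrow0$ gives the same bound for $I_\pi(\tau)$. By Lemma 2, $I_{\mu_\theta}(\tau)\ge G(\theta)-\theta\tau$. There are finitely many deterministic stationary policies, so one of them attains the supremum.

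By Lemma 2 again, $\pi$ attains (11) at every $\tau$ exactly when $G_\pi=G$. By Theorem 3, this is possible exactly when $G$ is concave.

(c). Sufficiency follows from Theorem 3 and Lemma 2. For necessity, use the segment found in Case 1. In Case 2, the single line $\ell_{\tau_1}$ covers both requirements. □

**Memory:** A policy has *finite memory* if its randomized action depends only on the state and on a variable with finitely many values. This variable is updated from its previous value and the transition just observed.

**Theorem 5:** Assume A1 and A2, and suppose that each $(i,a)$ has finitely many outcomes.

(a) A finite-memory policy meets (10) if and only if there are points $(\theta_k,b_k)$, covering the respective requirements, whose convex hull lies in $\mathscr G$.

(b) For $n=2$, finite memory suffices whenever (10) can be met. Markov policies do not always suffice.

(c) For $n=3$, there is a model in which (10) can be met, but not with finite memory.

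**Proof:** (a). Let $\pi$ have finite memory and meet (10). The state and the memory form a finite Markov chain. With positive probability, it reaches some state of a closed irreducible class in a fixed number of transitions. Let $\pi'$ be the policy started from that state. The initial transitions take bounded time and earn bounded reward, so $I_{\pi'}\ge I_\pi$ by (1).

The closed class is itself a model with one action per state, and it satisfies A1 and A2. Applying (11) to this model gives

$$I_{\pi'}(\tau)=\sup_{\theta\ge0}\,[G_{\pi'}(\theta)-\theta\tau].$$

So covering points can be chosen on the graph of $G_{\pi'}$. That function is concave and at most $G$. Hence the convex hull of the points lies in $\mathscr G$.

Conversely, suppose such points exist, and take $\pi$ from Theorem 3. Choose $\varepsilon>0$ so that the points $(\theta_k,b_k-\varepsilon)$ still cover the requirements. Let $\sigma$ be the first decision epoch at or after time $N$. For $N$ large, for every initial state and every $k$,

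$$\mathsf E_\pi\exp\big(-\theta_kR(\sigma)+(b_k-\varepsilon)\sigma\big)\le1.$$

Let $\pi''$ run $\pi$ until $\sigma$, erase the history, and repeat. Each round has finitely many possible histories, so $\pi''$ has finite memory.

Sampled at the restart times $s$, the process $\exp(-\theta_kR(s)+(b_k-\varepsilon)s)$ is a supermartingale. Stopping it at the first restart after $T$ and using (1) gives $G_{\pi''}(\theta_k)\ge b_k-\varepsilon$. By Lemma 2, $\pi''$ meets (10).

(b), (c). The first claim of (b) follows from (a) and Theorem 4(c). The remaining claims are proved by Examples 1 and 2 in Section 5. □

**Mixtures of risk coefficients:** For a probability measure $\nu$ on $(0,\infty)$, let

$$\Phi_\nu(X)=\int-\frac1\theta\log\mathsf Ee^{-\theta X}\,\nu(d\theta).$$

Apart from weights on the mean and the worst case, these are the certainty equivalents that respect second-order stochastic dominance and add over independent risks [19]. Let $\mathscr F$ be the set of concave $M$-Lipschitz functions $F$ on $[0,\infty)$ with $F(0)=0$ and $F\le G$.

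**Theorem 6:** Assume A1 and A2.

(a) We have

$$\lim_{T\to\infty}\frac1T\sup_\pi\Phi_\nu(R(T))=\max_{F\in\mathscr F}\int\frac{F(\theta)}\theta\,\nu(d\theta).\tag{14}$$

One policy, independent of $T$, attains this rate.

(b) Markov policies attain (14) in every such model if and only if $\nu$ is a point mass.

**Proof:** (a). Choose horizons $T$ and policies that approach the upper limit on the left. The functions

$$F_T(\theta)=-T^{-1}\log\mathsf Ee^{-\theta R(T)}$$

are concave, $M$-Lipschitz and zero at $0$. A subsequence therefore converges pointwise, and by (3) its limit $F$ belongs to $\mathscr F$. Since $|F_T(\theta)/\theta|\le M$, the upper limit equals $\int F(\theta)\theta^{-1}\nu(d\theta)$.

Conversely, for any $F\in\mathscr F$, Theorem 3 gives a policy with $G_\pi\ge F$. By Fatou's lemma, the lower limit of $\Phi_\nu(R(T))/T$ under this policy is at least $\int F(\theta)\theta^{-1}\nu(d\theta)$. The two bounds prove (a).

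(b). If $\nu$ is the point mass at $\theta$, the policy $\mu_\theta$ is optimal.

Otherwise, take an MDP with one state and two actions. One action pays a fair coin $X\in\{0,1\}$, and the other pays the constant $c=\Phi_\nu(X)$. Their gains are $G_1(\theta)=-\log\mathsf Ee^{-\theta X}$ and $G_2(\theta)=c\theta$.

Under a Markov policy the rewards are independent. A step that uses the coin with probability $q$ has gain

$$-\log\big(qe^{-G_1}+(1-q)e^{-G_2}\big)\le qG_1+(1-q)G_2.\tag{15}$$

Hence every Markov policy scores at most $c$ per step.

The function $F_0=(G_1+G_2)/2$ also scores $c$ in (14), and $F_0''<0$. Since $G_1(\theta)/\theta$ is strictly decreasing, $G_1=G_2$ at no more than one positive $\theta$. So $F_0<\max(G_1,G_2)=G$ near some point of the support of $\nu$. Adding a small smooth non-negative bump there keeps $F_0$ in $\mathscr F$ and raises its score above $c$. □

## 5. EXAMPLES

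**Example 1 (the cost of a floor):** Take an MDP with one state. A risky action pays 1 with probability 0.9 and 0 otherwise. A safe action pays $1/2$. Then

$$G(\theta)=\max\{G_1(\theta),\theta/2\},\qquad G_1(\theta)=-\log(0.1+0.9e^{-\theta}).$$

The two curves cross at $\theta_0=\log81$, where $G(\theta_0)=\log9$.

For the target $0.7$ alone, the risky action is optimal and its rate is $0.154$. Now impose a floor $v\in(0,1/2)$, meaning that $I_\pi(\tau)=\infty$ for all $\tau<v$. The best rate at $0.7$ becomes

$$\max_{0\le\theta\le\theta_0}\Big[\min\big\{G_1(\theta),\ \log9-v(\theta_0-\theta)\big\}-0.7\theta\Big].\tag{16}$$

To attain (16), let $b$ be the inner minimum at a maximizing $\theta$. The ray from $(\theta,b)$ to the right with slope $v$ lies in $\mathscr G$. Theorem 3 and Lemma 2 give the policy.

For the upper bound, we may suppose $I_\pi(0.7)>0$. Apply Theorem 4(c) with $\tau_1\in(0,v)$, $c_1=\log9$, $\tau_2=0.7$ and $0\le c_2<I_\pi(0.7)$. The endpoints $(\theta_1,b_1)$ and $(\theta_2,b_2)$ must satisfy $\theta_2<\theta_0<\theta_1$, and the segment between them has slope at least $\tau_1$. It passes on or below $(\theta_0,\log9)$, so $b_2\le\log9-\tau_1(\theta_0-\theta_2)$. Also $b_2\le G_1(\theta_2)$. Letting $\tau_1\uparrow v$ and $c_2\uparrow I_\pi(0.7)$ gives the bound.

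| Floor $v$ | 0.30 | 0.36 | 0.40 | 0.45 | 0.49 |
|---|---|---|---|---|---|
| Best rate at $\tau=0.7$ | 0.154 | 0.154 | 0.141 | 0.090 | 0.021 |

Table 1: Values of (16). Floors up to $\log3/\log21\approx0.361$ cost nothing.

In particular, some policy has $I_\pi(0.35)>7$ and $I_\pi(0.7)>0$. No Markov policy does. The second requirement forces the expected fraction of risky steps to have lower limit at least $1/2$. Then (15) gives $G_\pi(20)\le\frac12\log10+5<7$. But $R(T)\ge0$ implies $G_\pi(20)\ge\min\{I_\pi(0.35),7\}$, so the first requirement fails.

This example also shows that two restrictions in Theorem 2 are needed.

- *The horizon must be unknown.* A controller who knows $T$ can act riskily until $R(s)-s/2<1-0.1T$ and safely afterwards. This secures the floor $0.4$. Since $e^{-\theta_0(R(s)-s/2)}$ is a martingale, the switch has probability at most $e^{-\theta_0(0.1T-1)}$. As $0.1\theta_0>0.154$, the rate at $0.7$ stays at $0.154$, which exceeds the $0.141$ of Table 1.
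- *Assumption A2 cannot simply be dropped.* If the action must be chosen once and for all, the optimal gain is still $G$, but the two requirements above cannot be met together.

**Example 2 (three targets):** Take one state, $t\equiv4$, and two actions, described by pairs $(x,c)$:

$$\text{first action: }(9,0),\ (0,72),\ (-9,162);\qquad\text{second action: }(45,0),\ (3,42),\ (-3,96).$$

The reward is $4x$ with probability $e^{-4c}$ when $c>0$. The remaining probability goes to the pair with $c=0$. Then $|G-G^\circ|\le\frac14\log3<0.3$, where

$$G^\circ(\theta)=\max\big\{\min(9\theta,\ 72,\ 162-9\theta),\ \min(45\theta,\ 42+3\theta,\ 96-3\theta)\big\}.$$

The requirements are

$$I_\pi(-4)>112.6,\qquad I_\pi(0)>71.6,\qquad I_\pi(4)>40.6.\tag{17}$$

*They can be met.* Let $W$ be the polygon with corners $(-3,96)$, $(0,72)$, $(3,42)$ and $(45,0)$. It has slope $-17$ to the left of $-3$ and is zero to the right of $45$. Its three convex corners give the intercepts

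$$96-3\theta\ \ (8\le\theta\le17),\qquad42+3\theta\ \ (1\le\theta\le10),\qquad45\theta\ \ (0\le\theta\le1).$$

Each is at most $G^\circ(\theta)$. Therefore $\{W-0.3\}_+$ is admissible; its last corner satisfies (4) because $\mathscr G$ is star-shaped. Its values at the targets are $112.7$, $71.7$ and $40.7$. Theorem 2(b) now gives a policy meeting (17).

*They cannot be met with finite memory.* Otherwise, Theorem 5(a) gives a triangle in $\mathscr G$ whose vertices satisfy

$$b_1+4\theta_1>112.6,\qquad b_2>71.6,\qquad b_3-4\theta_3>40.6.$$

From the formula for $G^\circ$:

- $G^\circ(\theta)+4\theta\le112$ for $\theta\le11$;
- $G^\circ(\theta)\le63$ outside $(7,11)$;
- $G^\circ(\theta)-4\theta\le40$ for $\theta\ge7$.

Hence $\theta_3<7<\theta_2<11<\theta_1$. The upper boundary $F$ of the triangle is concave, with $F(7),F(11)\le63.3$ and $F(\theta_2)>71.6$.

If $\theta_2\ge9$, then $F$ has slope less than $-4$ to the right of $11$, so $b_1+4\theta_1\le107.3$. If $\theta_2\le9$, then $F$ has slope greater than $4$ to the left of $7$, so $b_3-4\theta_3\le35.3$. Both cases are contradictions.

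## 6. CONCLUSIONS

Under A1 and A2, we characterized the semi-variance profiles that a policy can guarantee without knowing the horizon. The answer depends on the model only through $G$, which is computed by DP on the original state space. The accumulated revenue is needed only to choose the risk coefficient. For two targets, convex duality gives the full answer. For three it does not, and the nonconvex profiles allowed by the tangent inequality are then essential.

The results concern exponential rates rather than prefactors, and they assume a known model. Two directions for further work are explicit criteria for several targets when the horizon is known, and models that are not irreducible.

## APPENDIX A

We use two facts about an irreducible non-negative matrix $Q$ [24, Chapter 1]. Its Perron root has a positive eigenvector. If $Q\psi\le\psi$ and $Q\psi\ne\psi$ for a positive vector $\psi$, the root is less than 1.

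**Proof of Theorem 1:** For a deterministic stationary $\mu$, let $Q_\mu(g)$ have entries

$$Q_\mu(g)(i,i')=\mathsf E_{i,\mu(i)}\big[e^{-\theta\cdot r+gt};\,j=i'\big].$$

This matrix is irreducible, and its Perron root is continuous and strictly increasing in $g$. Its row sums are at most 1 when $g=-M|\theta|$ and at least 1 when $g=M|\theta|$. So the root equals 1 at a unique $g_\mu$, and $|g_\mu|\le M|\theta|$.

Let $G(\theta)=\max_\mu g_\mu$. Take a maximizing $\mu$, and let $\psi=e^{-h_\theta}$ be a positive eigenvector of $Q_\mu(G(\theta))$. Suppose some action made the expectation in (2) smaller than $\psi(i)$. Changing $\mu$ to that action at $i$ would give a policy $\mu'$ whose root at $G(\theta)$ is less than 1. Then $g_{\mu'}>G(\theta)$, a contradiction. Hence (2) holds.

Let $p$ be the smallest positive transition probability. Whenever $\mu$ can move from $i$ to $i'$,

$$\psi(i)\ge p\,e^{-2M|\theta|t_{\max}}\psi(i').$$

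Any two states are joined by a path of fewer than $|\mathscr S|$ steps. This gives the bound on the span. □

**Lemma 1:** Let $\sigma\le\sigma'$ be the first decision epochs at or after fixed times $s\le s'$. Let $\theta\ge0$ be determined by the history up to $\sigma$, and put

$$Z=\exp\big(-\theta\cdot(R(\sigma')-R(\sigma))+G(\theta)(\sigma'-\sigma)\big).$$

Under any policy, the conditional expectation of $Z$ given that history is at least $e^{-C(1+|\theta|)}$. If $\mu_\theta$ is followed from $\sigma$ to $\sigma'$, it is at most $e^{C(1+|\theta|)}$.

**Proof:** Condition on the history up to $\sigma$. Let $T_n$ be the decision epochs from $\sigma$ onward, and $x_n$ the corresponding states. By (2),

$$\exp\big(-\theta\cdot R(T_n)+G(\theta)T_n-h_\theta(x_n)\big)$$

is a submartingale under any policy and a martingale under $\mu_\theta$. By A1, the number of transitions before $\sigma'$ is bounded. Optional stopping and the bound on $sp(h_\theta)$ give both claims. □

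**Lemma 2:** For $\theta\ge0$, we have $G_\pi(\theta)\ge b$ if and only if $I_\pi(\tau)\ge b-\theta\cdot\tau$ for all $\tau$.

**Proof:** One direction follows from

$$\mathsf P(R(T)\le\tau T)\le e^{T\theta\cdot\tau}\,\mathsf Ee^{-\theta\cdot R(T)}.$$

For the other, cover the ball of radius $M$ by finitely many cubes of side $\delta$, with upper corners $\tau^l$. Then

$$\mathsf Ee^{-\theta\cdot R(T)}\le\sum_l\mathsf P\big(R(T)\le\tau^lT\big)\,e^{-T\theta\cdot(\tau^l-\delta\mathbf 1)}.$$

Hence $G_\pi(\theta)\ge b-\delta\,\theta\cdot\mathbf 1$. Let $\delta\downarrow0$. □

**Lemma 3:** Let $J$ be admissible. Let $z$ attain the minimum in (5), and put $\theta=(z-y)/\kappa$. Then $\theta\ge0$ and

$$J_\kappa(y)+\theta\cdot y\le J(z)+\theta\cdot z\le G(\theta).$$

Also, for every $\delta>0$,

$$J_\kappa(y)\ge\min\{J(y+\delta\mathbf 1),\ \delta^2/(2\kappa)\}.$$

In particular, $J_\kappa(y)\to J(y)$ as $\kappa\downarrow0$.

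**Proof:** The minimum exists because $J$ is non-negative, lower semicontinuous and finite somewhere. Minimality gives, for every $z'$,

$$J(z')\ge J(z)-\theta\cdot(z'-z)-|z'-z|^2/(2\kappa).$$

So $-\theta$ is a subgradient at $z$. Hence $\theta\ge0$ and (4) applies. Moreover,

$$J_\kappa(y)+\theta\cdot y=J(z)+\theta\cdot z-\kappa|\theta|^2/2.$$

For the lower bound, either $z\le y+\delta\mathbf 1$, so that $J(z)\ge J(y+\delta\mathbf 1)$, or else $|z-y|\ge\delta$. The limit follows from this bound, from $J_\kappa\le J$, and from lower semicontinuity. □
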